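\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\te}{\tilde{\mathbf e}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\CV}{CV}

\title{Cross-Validation after Spectral Deconfounding Interpolates\\ the Noise in High-Dimensional Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral deconfounding fits a sparse additive model to data that have been multiplied by an $n\times n$ shrinkage matrix. In practice, the penalty is chosen by cross-validation over the rows of the transformed data. We ask whether the resulting estimator inherits the known convergence rates, and show that it does not when the number of covariates is proportional to $n$. We derive the first-order asymptotics of the cross-validation curve. For every fixed trimming level and number of folds, it favors penalties so small that the fit interpolates the transformed noise. With the standard number of spline functions, the sum of the componentwise errors diverges at least like $n^{2/5}$, and at least of order $n^{4/5}$ covariates are selected. Splitting the observations before transforming them removes the problem. For this rule we prove an oracle inequality, which recovers the known rate for the sum of squared componentwise errors.
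\end{abstract}

\section{Introduction}
We study the data-driven tuning of sparse additive regression under hidden confounding. The model is
\begin{equation}\label{eq:model}
Y=f^0(X)+H^\top\psi+e,\qquad X=\Psi^\top H+E,\qquad f^0(X)=\beta_0^0+\sum_{j\in\mathcal A}f_j^0(X_j),
\end{equation}
where $Y\in\mathbb R$ and $X\in\mathbb R^p$ are observed, $H\in\mathbb R^q$ is hidden, and the active set $\mathcal A$ is small. Scheidegger, Guo and B\"uhlmann \cite{SGB} expand each component in $K$ spline functions, multiply the response and the expanded design by a spectral transformation $Q$, and apply the group lasso. They prove convergence rates for a penalty $\lambda$ that depends on unknown constants.

Their implementation chooses $\lambda$ by cross-validation over the rows of the transformed data. Ordinary cross-validation would reward fitting the confounding term, so some modification is needed. The authors note that the transformed rows are dependent, and report satisfactory behavior in their experiments \cite[Section 4.1]{SGB}. We ask whether the cross-validated estimator converges as the theoretically tuned one does. One might expect so, since $Q$ does not depend on the response and the cross-validated Lasso is nearly rate optimal for independent observations \cite{CLC}. The answer is negative.

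\subsection{Motivating Example}
Let $p=n$ and $q=5$, let $H$, $E$ and $e$ be standard Gaussian, and draw the entries of $\Psi$ uniformly from $[-1,1]$. Take four smooth active components, trimming at the median, five folds, and $K\asymp(n/\log n)^{1/5}$. The table gives the order of the sum of the squared errors of the centered components. The last two rows use the same grid of penalties.
\begin{center}
\begin{tabular}{lll}
Choice of $\lambda$ & Error & Result\\ \hline
Theoretical value & at most $(\log n/n)^{4/5}$ & \cite{SGB}\\
Transform, then split & at least $(\log n/n)^{1/5}$ & Theorem \ref{thm:fail}\\
Split, then transform & at most $(\log n/n)^{4/5}$ & Corollary \ref{cor:rate}
\end{tabular}
\end{center}
The loss used in \cite{SGB} is $\sum_j\|\hat f_j-f_j^0\|_{L_2}$. In the second row, it tends to infinity.

\subsection{Review of Spectral Deconfounding}
Dense confounding produces a few very large singular values in the design matrix. The trim transformation of \cite{CBM} caps the singular values at a fixed quantile, usually the median, and so avoids estimating $q$. It is closely related to the Lava estimator \cite{CHL}, and it has been used for inference in linear models \cite{GCB}. Besides additive models \cite{SGB}, nonlinear extensions cover models with a link function \cite{WS} and gradient boosting \cite{NBS}. The guarantees in these papers concern prescribed tuning parameters.

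\subsection{Additional Related Work}
It is classical that correlated errors mislead cross-validation. Hart \cite{Hart} showed that it can make a kernel smoother nearly interpolate a positively correlated time series; see \cite{OWY} for a review. Rabinowicz and Rosset \cite{RR} give a covariance correction for cross-validation with correlated data. In our setting, the observations are independent, the correlation is created by the method, and a group lasso has no notion of neighboring rows.

Moscovich and Rosset \cite{MR} show that preprocessing can bias cross-validation even when it ignores the response. The closest work is that of Peter and Breheny \cite{PB}. In simulations and data analyses for penalized linear mixed models, they find severe overfitting when the data are preconditioned before the folds are formed, and they recommend repeating all steps within the folds. We are not aware of an earlier theorem on which penalty cross-validation selects after a spectral transformation.

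\subsection{Our Contribution and Outline}
Theorem \ref{thm:curve} gives the cross-validation curve of the estimator of \cite{SGB} up to $o_P(1)$. Theorem \ref{thm:fail} deduces that the selected fit interpolates the transformed data. Theorem \ref{thm:repair} gives an oracle inequality for splitting before transforming.

The main difficulty is that the training loss does not control the held-out rows, and there are many more parameters than observations. We write the group lasso as ridge regression with learned weights \cite{Bach} and show that the learned kernel is close to a multiple of the identity in nuclear norm. For a fixed kernel, an identity component of this kind is familiar from \cite{EK}. To handle learned weights, we use random sparsification as in \cite{SS} and a multiscale version of Maurey's argument as in \cite{RV,HR}.

Section \ref{sec:method} defines the procedures and Section \ref{sec:theory} states the results. All proofs are in the appendix.

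\subsection{Notation and Conventions}
Bold symbols collect the $n$ observations, and $\mathbf f$ is the vector of values of a function $f$ on the sample. We write $\|u\|_n^2=\|u\|_2^2/n$ and $\langle u,v\rangle_n=u^\top v/n$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Index sets as subscripts select entries, rows and columns. For a fitted function, $\|\cdot\|_{L_2}$, $\Var$ and $\sd$ refer to a new draw of $X$. Positive constants $c,C$ may change from line to line, and $L_n$ stands for a quantity of the form $C(\log n)^C$. An event has high probability if its probability tends to one.

\section{Model and Method}\label{sec:method}
We observe $n$ independent copies of $(X,Y)$ from \eqref{eq:model}, with $\E f_j^0(X_j)=0$ and $f_j^0=0$ for $j\notin\mathcal A$. Let $\mathbf X\mathbf X^\top=U\diag(d_1^2,\dots,d_n^2)U^\top$ with $d_1\ge\dots\ge d_n\ge0$. Fix $\rho\in(0,1)$ and put $n\tau=d^2_{\lfloor\rho\min(n,p)\rfloor}$. The trim transformation is
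\[
Q=W^{1/2},\qquad W=U\diag(w_1,\dots,w_n)U^\top,\qquad w_l=\min(1,n\tau/d_l^2).
\]
Let $\mathcal S_j$ be a $K$-dimensional spline space for the $j$th covariate. For a set of rows $T\subset[n]$, let $\hat f_\lambda^T$ be any minimizer of
\begin{equation}\label{eq:fit}
\frac1{|T|}\|(Q\mathbf Y-Q\mathbf f)_T\|_2^2+\lambda\sum_{j=1}^p\|\mathbf f_j\|_n
\quad\text{over } f=\beta_0+\sum_{j=1}^pf_j,\ f_j\in\mathcal S_j .
\end{equation}
Its components are empirically centered, because constants can be moved to the unpenalized intercept. The estimator of \cite{SGB} is $\hat f_\lambda=\hat f_\lambda^{[n]}$.

Fix $V\ge2$ and put $t=1-1/V$. We partition $[n]$ uniformly at random into $V$ folds of equal size, independently of everything else, assuming that $V$ divides $n$. We write $J$ for a fold and $T=J^c$ for its complement.

\paragraph{Transform, then split.} The criterion of \cite{SGB} is
\[
\CV(\lambda)=\frac1n\sum_J\|(Q\mathbf Y-Q\hat{\mathbf f}^{T}_\lambda)_J\|_2^2 .
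\]

\paragraph{Split, then transform.} Let $\mathcal K$ be a finite set of tuning parameters. For $k\in\mathcal K$, compute a fit $\check f_k^T$ from the original observations in $T$ alone. Let $Q_{[J]}$ be the trim transformation computed from the original observations in $J$ alone. Set
\begin{equation}\label{eq:repair}
\hat k\in\arg\min_{k\in\mathcal K}\sum_J\|Q_{[J]}(\mathbf Y-\check{\mathbf f}_k^T)_J\|_2^2,\qquad \check f=\frac1V\sum_J\check f^T_{\hat k}.
\end{equation}

\subsection{Some Intuition}
Given $\mathbf X$, the transformed noise $\te=Q\mathbf e$ has covariance $\sigma^2W$. Its held-out part is therefore partly predictable, with conditional mean $W_{JT}W_{TT}^{-1}\te_T$. The true function $f^0$ does not exploit this.

Now consider a method that memorizes the noise by minimizing $\|(\te-Qu)_T\|_2^2+\|u\|_2^2/\mu$ over all $u\in\mathbb R^n$. On the held-out rows it predicts
\begin{equation}\label{eq:krig}
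(Qu)_J=\mu W_{JT}(I+\mu W_{TT})^{-1}\te_T .
\end{equation}
As $\mu\to\infty$, this tends to the conditional mean, so more memorization gives a better score. We show that the inactive spline components of the group lasso together act like this method, while the signal is still fitted. The size of the gain is governed by the variance of the spectrum of $W$,
\[
\kappa_n=\frac1n\tr W^2-\Big(\frac1n\tr W\Big)^2 .
\]

\section{Theory}\label{sec:theory}
We work in a setting where the estimator with the theoretical penalty is known to converge. Let $F_j$ be the distribution function of $X_j$.

\begin{assumption}\label{ass:model}
\begin{enumerate}
\item $H\sim\mathcal N(0,I_q)$, $E\sim\mathcal N(0,\Sigma_E)$ and $e\sim\mathcal N(0,\sigma^2)$ are independent, with $q\ge0$ and $\sigma>0$ fixed.
\item $p/n\to\gamma\in(0,\infty)$. The eigenvalues of $\Sigma_E$ lie in $[c,C]$, and their empirical distribution converges.
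\item If $q\ge1$, then $\psi$ and the columns of $\Psi$ have bounded norms, and $\Psi\Psi^\top\succeq cpI_q$.
\item $|\mathcal A|$ and $|\beta_0^0|$ are bounded. The functions $f_j^0\circ F_j^{-1}$ are uniformly bounded and have continuous, uniformly bounded second derivatives.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:basis}
$\mathcal S_j=\{v\circ F_j:v\in\mathcal S\}$, where $\mathcal S$ is the $K$-dimensional space of cubic splines on $[0,1]$ with equally spaced knots. For a fixed $\nu>0$, we have $n^\nu\le K\le n^{1-\nu}$.
\end{assumption}
This is the basis used in the theory of \cite{SGB}.

\subsection{The Cross-Validation Curve}
For $\mu\ge0$, let $h_\mu(w)=\mu(2+\mu w)/(1+\mu w)^2$ and define
\[
\mathcal R_J(\mu)=\frac{\sigma^2}n\Big(\tr W_{JJ}-\tr\big[W_{JT}h_\mu(W_{TT})W_{TJ}\big]\Big),\qquad
\phi_J(\mu)=\frac{\sigma^2}n\tr\big[W_{TT}^2(I+\mu W_{TT})^{-2}\big].
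\]
Here $n\mathcal R_J(\mu)$ is the expected squared error of \eqref{eq:krig} as a predictor of $\te_J$. The function $\phi_J$ decreases to zero. For $\ell>0$, let $\mu_J(\ell)$ solve $\phi_J(\mu)=t^2\ell^2/4$, and set $\mu_J(\ell)=0$ if there is no solution.

\begin{theorem}\label{thm:curve}
Under Assumptions \ref{ass:model} and \ref{ass:basis}, for all fixed $0<\ell_1<\ell_2$,
\[
\sup_{\ell_1\le\ell\le\ell_2}\Big|\CV\big(\ell\sqrt{K/n}\big)-\sum_J\mathcal R_J(\mu_J(\ell))\Big|=o_P(1).
\]
Moreover, with high probability, $\kappa_n\ge c$ and
\begin{equation}\label{eq:slope}
\mathcal R_J'(\mu)\le-\frac{\sigma^2t(1-t)\kappa_n}{(1+\mu)^3}\quad\text{for all }\mu\ge0\text{ and all folds }J.
\end{equation}
\end{theorem}
See Appendix \ref{app:curve} for the proof. For large $\ell$, the approximating curve is flat at $\sigma^2\tr W/n$, which is asymptotically the score of $f^0$. Below a critical value of $\ell$, it falls as the penalty is lowered. As $\ell\to0$, it approaches the average conditional variance of the held-out noise, the smallest expected score that any predictor based on the training rows can have.

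For an additive function $f$, define the componentwise loss
\[
\mathcal D(f)=\sum_{j=1}^p\Var\big(f_j(X_j)-f_j^0(X_j)\big).
\]

\begin{theorem}\label{thm:fail}
Let Assumptions \ref{ass:model} and \ref{ass:basis} hold. Let $\Lambda\subset(0,\infty)$ be a finite set containing $\Lambda_0=\{2^{-k}:0\le k\le\log_2n\}$. Suppose that $\hat\lambda\in\Lambda$ satisfies $\CV(\hat\lambda)\le\min_\Lambda\CV+o_P(1)$, and put $\hat f=\hat f_{\hat\lambda}$. Then
\[
\hat\lambda=o_P\big(\sqrt{K/n}\big)\qquad\text{and}\qquad\|Q(\mathbf Y-\hat{\mathbf f})\|_n=o_P(1).
\]
With high probability, $\hat f$ has at least $cn/K$ nonzero components, $\|\hat{\mathbf f}-\mathbf f^0\|_n\ge c$, and
\begin{equation}\label{eq:lower}
\sum_{j=1}^p\|\hat f_j-f_j^0\|_{L_2}\ge c\sqrt{\frac nK},\qquad
\mathcal D(\hat f)\ge\frac cK,\qquad \|\hat f-f^0\|_{L_2}^2\ge\frac cK .
\end{equation}
The bounds \eqref{eq:lower} also hold for the average $V^{-1}\sum_J\hat f^T_{\hat\lambda}$ of the fold estimators.
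\end{theorem}
This is proved in Appendix \ref{app:fail}. The case $q=0$ is included, so the failure does not come from residual confounding. If $K$ is also selected, from a bounded number of values satisfying Assumption \ref{ass:basis}, the theorem applies to each value and hence to the selected one.

\begin{remark}
The proof of the approximation in Theorem \ref{thm:curve} uses only that $Q$ is an orthogonally equivariant function of $\mathbf X\mathbf X^\top$, that $0\preceq Q\preceq I$ with boundedly many eigenvalues below $c$, and that $\|Q\mathbf H\psi\|_2\le C$. Theorem \ref{thm:fail} also needs $\kappa_n\ge c$. Both therefore cover the Lava transformation $W=(I+a\mathbf X\mathbf X^\top/n)^{-1}$ with fixed $a>0$. If exactly $q$ principal components are removed, then $\kappa_n\to0$ and the curve is asymptotically flat.
\end{remark}

\begin{remark}
A ridge calculation indicates why the basis expansion matters. Fit $\te_T$ with kernel $\mu G$, where $G=U\diag(g_l)U^\top$ is a function of $\mathbf X\mathbf X^\top$. The derivative of the expected score on $J$ at $\mu=0$ is $-2\sigma^2\tr(G_{JT}W_{TJ})/n$. Averaged over $U$, this is a negative multiple of the empirical covariance of $(g_l)$ and $(w_l)$. The spline features behave like $G=W$, for which this covariance is $\kappa_n>0$. Linear features give $G=Q\mathbf X\mathbf X^\top Q/n$ and $g_l=\min(d_l^2/n,\tau)$, which is ordered oppositely to $w_l$. The first-order effect then has the opposite sign.
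\end{remark}

\subsection{Splitting before Transforming}
\begin{theorem}\label{thm:repair}
Let Assumption \ref{ass:model} hold. Suppose that each $\check f_k^T$ is additive, with components in spline spaces as in Assumption \ref{ass:basis} of any dimension between $4$ and $n^{1-\nu}$, and that $|\mathcal K|=o(n^{\nu/2})$. If $\max_J\|\check f^T_{k_0}-f^0\|_{L_2}=O_P(r_n)$ for some deterministic $k_0\in\mathcal K$, then the estimator \eqref{eq:repair} satisfies
\[
\mathcal D(\check f)=O_P\big(r_n^2+|\mathcal K|^2/n\big).
\]
\end{theorem}
The proof is in Appendix \ref{app:repair}. To apply the theorem, we use \cite[Corollary 9]{SGB}, with the choice of $K$ stated in the introduction of that paper. Under our assumptions, it gives $\|\hat f_\lambda-f^0\|_{L_2}=O_P((\log n/n)^{2/5})$ for $K\asymp(n/\log n)^{1/5}$ and $\lambda$ a sufficiently large bounded multiple of $(\log n/n)^{2/5}$.

\begin{corollary}\label{cor:rate}
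Under Assumption \ref{ass:model}, let the candidates be the estimators of \cite{SGB} computed from the observations in $T$. Let $\lambda$ range over $\Lambda_0$, and let $K$ range over $O(\log n)$ values in $[4,n^{1-\nu}]$, one of which is of order $(n/\log n)^{1/5}$. Then $\mathcal D(\check f)=O_P((\log n/n)^{4/5})$.
\end{corollary}
If we also discard the components with $\sd(\check f_j)\le n^{-2/5}\log n$, only active ones remain with high probability. The resulting estimator satisfies $\sum_j\sd(\check f_j-f_j^0)=O_P(n^{-2/5}\log n)$.

\subsection{Properties of the Transformed Design}
The proofs use the following two lemmas, which are established in Appendix \ref{app:design}. Let $P_{\mathbf H}$ be the projection onto the column space of $\mathbf H$, and let $\Pi_j$ be the projection onto $\mathbf S_j=\{\mathbf v:v\in\mathcal S_j\}\subset\mathbb R^n$.

\begin{lemma}\label{lem:spec}
Under Assumption \ref{ass:model}, with high probability,
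\[
W\succeq c(I-P_{\mathbf H}),\qquad\|Q\mathbf H\psi\|_2\le C,\qquad\kappa_n\ge c,\qquad
\|W_{JT}\|_F^2=nt(1-t)\kappa_n+o(n).
\]
\end{lemma}

\begin{lemma}\label{lem:design}
Under Assumptions \ref{ass:model} and \ref{ass:basis}, the following hold with high probability, uniformly in $i\le n$ and $j\le p$.
\begin{enumerate}
\item $\|\mathbf v\|_n=(1+o(1))\|v\|_{L_2}$ uniformly over $v\in\mathcal S_j$, and $(\Pi_j)_{ii}\le CK/n$.
\item $(Q\Pi_jQ)_{ii}\le CK/n$, $\|Q\one\|_\infty\le C\sqrt{\log n}$ and $\|Q\one\|_n\ge c$.
\item $\big\|\frac n{pK}\sum_{k=1}^p\Pi_k-I\big\|_*=o(n)$.
\item For $M_\mu=Q_{\cdot T}W_{TT}(I+\mu W_{TT})^{-2}Q_{T\cdot}$, we have $\tr(\Pi_jM_\mu)/K=\tr(M_\mu)/n+o(1)$, uniformly for $\mu$ in a fixed bounded subset of $[0,\infty)$.
\end{enumerate}
\end{lemma}

\section{Discussion}
Trimming a fixed fraction of the spectrum avoids estimating the number of confounders. When $p$ and $n$ are comparable, it also makes a fixed fraction of the held-out noise predictable, and the group lasso with a growing spline basis exploits this fully. We recommend forming the folds from the original observations and giving each validation fold its own transformation.

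Our results are asymptotic and need $K\to\infty$. We have not run simulations, and we do not claim that the effect dominates at the sample sizes and spline dimensions used in \cite{SGB}. We do not treat $p/n\to0$, $p/n\to\infty$, or knots at empirical quantiles. Theorem \ref{thm:repair} concerns the average of the fold estimators, and a corresponding result for refitting on all observations remains open.

\appendix
\section{Proofs of Theorems \ref{thm:curve} and \ref{thm:fail}}
We work on the events of Lemmas \ref{lem:spec} and \ref{lem:design}, and on $\{\|\mathbf m\|_n+\|\mathbf e\|_n\le C\}$, where $\mathbf m=\mathbf f^0+\mathbf H\psi$. Since $V$ is fixed, we may treat one fold at a time. We use repeatedly that, for a fixed matrix $A$ and $x\ge1$,
\begin{equation}\label{eq:gauss}
\Prob\Big(\big|\|A\mathbf e\|_2-\sigma\|A\|_F\big|>C\|A\|_{op}\sqrt x\Big)\le2e^{-x};
\end{equation}
see \cite[Theorem 6.3.2]{Ver}.

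\subsection{Some Lemmas}
For weights $\alpha\in[0,\infty)^p$, put
\[
\bar\alpha=\frac Kn\sum_j\alpha_j,\qquad G_\alpha=\sum_j\alpha_jQ\Pi_jQ,\qquad\Gamma_\alpha=I+G_\alpha .
\]
For a matrix $\Gamma\succeq I$, let $\Omega$ be the $n\times n$ matrix with $TT$ block $(\Gamma_{TT})^{-1}$ and zeros elsewhere, and let $R=I-\Gamma\Omega$. The rows of $R$ in $T$ vanish. We write $\Omega_\alpha,R_\alpha$ for $\Gamma=\Gamma_\alpha$, and $\Omega^\mu,R^\mu$ for $\Gamma=I+\mu W$. Block multiplication gives, for any two such matrices $\Gamma,\Gamma'$,
\begin{equation}\label{eq:alg}
\Omega\Gamma\Omega=\Omega,\qquad\Omega^2\preceq\Omega\preceq\Gamma^{-1},\qquad R'-R=R'(\Gamma-\Gamma')\Omega .
\end{equation}
The ridge regression formula reads
\begin{equation}\label{eq:ridge}
\frac1ny^\top\Omega_\alpha y=\min_{u_j\in\mathbf S_j}\Big\{\frac1n\Big\|\Big(y-Q\sum_ju_j\Big)_T\Big\|_2^2+\sum_j\frac{\|u_j\|_n^2}{\alpha_j}\Big\},
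\end{equation}
where $\alpha_j=0$ forces $u_j=0$. The unique minimizer is $u_j=\alpha_j\Pi_jQ\Omega_\alpha y$. Below, $C_0$ is an arbitrary fixed constant.

\begin{lemma}\label{lem:transfer}
With high probability, every $y=Q(\beta_0\one+\sum_ju_j)$ with $\beta_0\in\mathbb R$ and $u_j\in\mathbf S_j$ satisfies
\begin{equation}\label{eq:transfer}
\|y\|_2^2\le C\|y_T\|_2^2+L_nK\Big(\sum_j\|u_j\|_n\Big)^2 .
\end{equation}
On this event, $\|R_\alpha\|_{op}\le\|R_\alpha\Gamma_\alpha^{1/2}\|_{op}\le L_n$ whenever $\bar\alpha\le2C_0$.
\end{lemma}
\begin{proof}
Condition on $\mathbf X$. Let the columns of $\tilde B_j$ be a $\|\cdot\|_n$-orthonormal basis of $\mathbf S_j$. By Lemma \ref{lem:design}(2), the rows of $Q\tilde B_j$ have norm at most $C\sqrt K$. A random rotation of the basis makes all entries at most $b=C\sqrt{\log n}$ in absolute value with positive probability. Fix such bases. Then $y$ is a combination of $pK+1$ fixed vectors with entries bounded by $b$, and the coefficients have $\ell_1$-norm at most $|\beta_0|+\sqrt K\sum_j\|u_j\|_n$. Rescale so that their $\ell_1$-norm is one.

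Let $\theta=b2^{-k}$ with $1\le k\le\lceil\log_2\sqrt n\rceil$. Sample $\lceil Cb^2\theta^{-2}\log n\rceil$ of the signed vectors according to the absolute coefficients. By Hoeffding's inequality, some resulting average $y'$ satisfies $\|y-y'\|_\infty\le\theta/4$. There are at most $e^{h}$ possible averages, where $h=Cb^2\theta^{-2}\log^2n$.

For each possible average, the set $Z=\{i:|y_i'|>3\theta/4\}$ does not depend on the folds. Since $t\ge1/2$, Hoeffding's inequality for sampling without replacement gives $\Prob(|Z\cap T|<|Z|/4)\le e^{-|Z|/8}$. With high probability, therefore, $|Z|\le4|Z\cap T|+16h$ for all these sets and all $\theta$. It follows that
\[
\#\{i:|y_i|>\theta\}\le4\,\#\{i\in T:|y_i|>\theta/2\}+16h .
\]
Multiplying by $\theta^2$ and summing over $k$ gives $\|y\|_2^2\le C\|y_T\|_2^2+L_n$. Undoing the scaling gives \eqref{eq:transfer} with an extra term $L_n\beta_0^2$. This term can be absorbed, because $c|\beta_0|\le\|y\|_n+\sum_j\|u_j\|_n$ and $L_n=o(n)$.

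For any $z\in\mathbb R^n$, we have $G_\alpha z=Q\sum_ju_j$ with $u_j=\alpha_j\Pi_jQz$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
K\Big(\sum_j\|u_j\|_n\Big)^2\le\bar\alpha\,z^\top G_\alpha z .
\end{equation}
Given any $y\in\mathbb R^n$, write $R_\alpha y=z+G_\alpha z$. Then $(G_\alpha z)_T=-z_T$, so \eqref{eq:transfer} and \eqref{eq:cs} yield
\[
\|R_\alpha y\|_2^2\le L_nz^\top\Gamma_\alpha z=L_ny^\top(\Gamma_\alpha^{-1}-\Omega_\alpha)y\le L_ny^\top\Gamma_\alpha^{-1}y.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:net}
Let $\epsilon=K^{-1/4}$. There is a deterministic set $\mathcal N$ of weights $\alpha'$ with $\bar\alpha'\le2C_0$ such that $\log|\mathcal N|\le L_nn/\sqrt K$ and every $\alpha$ with $\bar\alpha\le C_0$ has some $\alpha'\in\mathcal N$ with
\[
(1-\epsilon)\Gamma_\alpha\preceq\Gamma_{\alpha'}\preceq(1+\epsilon)\Gamma_\alpha .
\]
\end{lemma}
\begin{proof}
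Put $\delta=\epsilon^2/(C\log n)$. Let $\mathcal N$ consist of all weights whose entries are multiples of $\delta$ and for which $\bar\alpha'\le2C_0$. Then $|\mathcal N|\le(p+1)^{2C_0n/(K\delta)}$.

Round the $\alpha_j$ independently and without bias to adjacent multiples of $\delta$, so that $\Var(\alpha_j')\le\delta\alpha_j$. The matrices $A_j=\Gamma_\alpha^{-1/2}Q\Pi_jQ\Gamma_\alpha^{-1/2}$ satisfy $0\preceq A_j\preceq I$ and $\sum_j\alpha_jA_j\preceq I$. Hence the terms of $\sum_j(\alpha_j'-\alpha_j)A_j$ have norm at most $\delta$, and their variances sum to at most $\delta I$. By the matrix Bernstein inequality \cite{Tropp}, the sum has norm at most $\epsilon$ with probability above $3/4$. By Markov's inequality, $\bar\alpha'\le2C_0$ with probability at least $1/2$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\delta_n=n^{-\nu/5}$. With high probability, for all $\bar\alpha\le C_0$, all $\mu\in[0,C_0]$ and all $y\in\mathcal Y=\mathrm{span}(Q\mathbf m,Q\one)$:
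\begin{enumerate}
\item $|\te^\top\Omega_\alpha\te-\sigma^2\tr(W\Omega_\alpha)|\le n\delta_n$;
\item $|y^\top\Omega_\alpha\te|\le\delta_n(n\,y^\top\Omega_\alpha y)^{1/2}$;
\item $\|(R_\alpha-R^\mu)\te\|_2\le\sigma\|R_\alpha-R^\mu\|_F+\sqrt n\,\delta_n$;
\item $|\|R^\mu\te\|_n^2-\mathcal R_J(\mu)|\le\delta_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\mathbf X$, $\mathbf H$ and the folds. First take $\alpha\in\mathcal N$ and $\mu$ in an equally spaced grid of $n$ points. Apply \eqref{eq:gauss} with $x=2\log(n|\mathcal N|)$ to
\[
\Omega_\alpha^{1/2}Q,\qquad P_\alpha\Omega_\alpha^{1/2}Q,\qquad(R_\alpha-R^\mu)Q,\qquad R^\mu Q,
\]
where $P_\alpha$ projects onto $\Omega_\alpha^{1/2}\mathcal Y$ and has rank at most two. All four matrices have operator norm at most $L_n$, and expanding the square shows that $\sigma^2\|R^\mu Q\|_F^2=n\mathcal R_J(\mu)$. This proves the claims on the net, with $L_n\epsilon$ in place of $\delta_n$.

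For $\alpha$ and $\alpha'$ as in Lemma \ref{lem:net}, we have $-2\epsilon\Omega_\alpha\preceq\Omega_{\alpha'}-\Omega_\alpha\preceq2\epsilon\Omega_\alpha$. By \eqref{eq:alg} and Lemma \ref{lem:transfer},
\[
\|R_{\alpha'}-R_\alpha\|_{op}\le\epsilon\|R_{\alpha'}\Gamma_\alpha^{1/2}\|_{op}\|\Gamma_\alpha^{1/2}\Omega_\alpha\|_{op}\le L_n\epsilon .
\]
Also, $R^\mu$ is bounded and Lipschitz in $\mu$ in operator norm. The claims thus extend to all $\alpha$ and $\mu$, since $L_n\epsilon=o(\delta_n)$.
\end{proof}

\begin{lemma}\label{lem:block}
With high probability, uniformly over $\bar\alpha\le C_0$ and $\mu\in[0,C_0]$, the matrix $D=G_\alpha-\mu W$ satisfies $\|D\|_*\le8\|D_{TT}\|_*+o(n)$.
\end{lemma}
\begin{proof}
Condition on $\mathbf X$ and fix $D$. Suppose first that each index belongs to $T$ independently with probability $t$, and let $P$ be the coordinate projection onto $T$. Then $\E[PDP]=t^2D+t(1-t)\diag(D)$, whose diagonal part is $t\diag(D)$. Taking the diagonal part does not increase the nuclear norm. Hence $t^2\|D\|_*\le2\|\E[PDP]\|_*$, and so $\|D\|_*\le8\,\E\|D_{TT}\|_*$.

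Write $\|D_{TT}\|_*=\tr D_{TT}+2\tr(D_{TT})_-$, where the minus sign denotes the negative part. Adding one index to $T$ changes the first term by at most $C$, by Lemma \ref{lem:design}(2). It changes the second term by at most $2\mu$, by eigenvalue interlacing and $D\succeq-\mu I$. By the bounded differences inequality, a deviation of $n/\log n$ from the mean has probability at most $2\exp(-cn/\log^2n)$.

Conditioning on $|T|=tn$ costs a factor of at most $n+1$. We can therefore take a union bound over $\mathcal N$ and a grid of $n$ values of $\mu$. Finally, $\|G_\alpha-G_{\alpha'}\|_*\le\epsilon\tr\Gamma_\alpha\le\epsilon n(1+C_0)$, which extends the result to all $\alpha$. Rounding $\mu$ changes the nuclear norms by $O(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:curve}}\label{app:curve}
Let $\lambda=\ell\sqrt{K/n}$, $\vartheta=t^2\ell^2/4$ and $\mu=\mu_J(\ell)$. All bounds below are uniform in $\ell\in[\ell_1,\ell_2]$.

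\paragraph{Step 1: reduction to weights.}
Multiply \eqref{eq:fit} by $t$ and use $t\lambda\|u\|_n=\min_{a\ge0}\{\|u\|_n^2/a+t^2\lambda^2a/4\}$. By \eqref{eq:ridge}, the fitted intercept $\hat\beta_0$ and the weights $\hat\alpha_j=2\|\hat{\mathbf f}^T_{\lambda,j}\|_n/(t\lambda)$ minimize
\[
\mathcal L(\beta_0,\alpha)=\frac1n(\te+y)^\top\Omega_\alpha(\te+y)+\vartheta\bar\alpha,\qquad y=Q(\mathbf m-\beta_0\one).
\]
Writing $\hat y=Q(\mathbf m-\hat\beta_0\one)$, the contribution of the fold to $\CV(\lambda)$ is $\|R_{\hat\alpha}(\te+\hat y)\|_n^2$. Define
\[
F(\alpha)=\frac{\sigma^2}n\tr(W\Omega_\alpha)+\vartheta\bar\alpha,\qquad
F_0(m)=\frac{\sigma^2}n\tr(W\Omega^m)+\vartheta m,\qquad
\mathcal E(\beta_0,\alpha)=\frac1ny^\top\Omega_\alpha y .
\]
Since $F_0'=\vartheta-\phi_J$, the value $\mu$ minimizes $F_0$ on $[0,\infty)$. Comparison with zero gives $\vartheta\mu\le\sigma^2$ and $\vartheta\bar{\hat\alpha}\le\|\mathbf Y\|_n^2$. We can thus fix $C_0$ with $\mu,\bar{\hat\alpha}\le C_0-1$. By Lemma \ref{lem:noise}(1) and (2), whenever $\bar\alpha\le C_0$,
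\begin{equation}\label{eq:sandwich}
F+\tfrac12\mathcal E-3\delta_n\le\mathcal L\le F+2\mathcal E+3\delta_n .
\end{equation}

\paragraph{Step 2: the signal is predicted correctly.}
For $j\in\mathcal A$, choose $f_j^*\in\mathcal S_j$ with $\|f_j^*-f_j^0\|_\infty\le CK^{-2}$ \cite[Chapter XII]{dB}. By Lemma \ref{lem:spec},
\[
Q(\mathbf m-\beta_0^0\one)=Q\sum_{j\in\mathcal A}\mathbf f_j^*+r,\qquad\|r\|_n\le C(K^{-2}+n^{-1/2}).
\]
Let $\alpha_j^0=\sqrt{n/K}$ for $j\in\mathcal A$ and $\alpha_j^0=0$ otherwise. For any $\alpha$, inserting the $\mathbf f_j^*$ in \eqref{eq:ridge} gives $\mathcal E(\beta_0^0,\alpha+\alpha^0)\le\delta_n$. Since $\Omega_\alpha$ decreases in $\alpha$, we also have $F(\alpha+\alpha^0)\le F(\alpha)+\delta_n$. With $\hat{\mathcal E}=\mathcal E(\hat\beta_0,\hat\alpha)$, it follows from \eqref{eq:sandwich} that
\begin{equation}\label{eq:compare}
F(\hat\alpha)+\tfrac12\hat{\mathcal E}-3\delta_n\le\min\mathcal L\le F(\alpha)+6\delta_n\qquad\text{whenever }\bar\alpha\le C_0-1 .
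\end{equation}
Taking $\alpha=\hat\alpha$ gives $\hat{\mathcal E}\le18\delta_n$.

The vector $z=\hat y-G_{\hat\alpha}\Omega_{\hat\alpha}\hat y$ equals $R_{\hat\alpha}\hat y$ on $J$ and $\Omega_{\hat\alpha}\hat y$ on $T$. Thus $\|z_T\|_2^2\le n\hat{\mathcal E}$. By \eqref{eq:cs} and \eqref{eq:alg}, $z-r$ has the form required in Lemma \ref{lem:transfer}, with $K(\sum_j\|u_j\|_n)^2\le C(K+n\hat{\mathcal E})$. Therefore
\begin{equation}\label{eq:signal}
\|R_{\hat\alpha}\hat y\|_n^2\le L_n(K/n+\delta_n)=o(1).
\end{equation}

\paragraph{Step 3: the learned kernel is close to $\mu W$.}
For the constant weights $\alpha_j=\mu n/(pK)$, Lemma \ref{lem:design}(3) gives $\|G_\alpha-\mu W\|_*=o(n)$. By the resolvent identity, $F(\alpha)=F_0(\mu)+o(1)$. Hence \eqref{eq:compare} yields
\begin{equation}\label{eq:value}
\min\mathcal L\le F_0(\mu)+o(1),\qquad F(\hat\alpha)\le F_0(\mu)+o(1).
\end{equation}
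Put $D=G_{\hat\alpha}-\mu W$. Applying the resolvent identity twice gives
\[
\Omega_{\hat\alpha}=\Omega^\mu-\Omega^\mu D\Omega^\mu+\Omega^\mu D\Omega_{\hat\alpha}D\Omega^\mu .
\]
Since $M_\mu=Q\Omega^\mu W\Omega^\mu Q$ and $\sigma^2\tr M_\mu=n\phi_J(\mu)$, Lemma \ref{lem:design}(4) shows that
\[
\frac{\sigma^2}n\tr(W\Omega^\mu D\Omega^\mu)=\frac{\sigma^2}n\sum_j\hat\alpha_j\tr(\Pi_jM_\mu)-\mu\phi_J(\mu)=(\bar{\hat\alpha}-\mu)\phi_J(\mu)+o(1).
\]
Consequently,
\[
F(\hat\alpha)-F_0(\mu)=(\vartheta-\phi_J(\mu))(\bar{\hat\alpha}-\mu)+\frac{\sigma^2}n\|\Omega_{\hat\alpha}^{1/2}D\Omega^\mu Q\|_F^2+o(1).
\]
The first term on the right is nonnegative by the definition of $\mu$. By \eqref{eq:value}, the second is $o(1)$.

Let $A=(\Gamma_{\hat\alpha})_{TT}$ and $B=(I+\mu W_{TT})^{-1}W_{TT}^{1/2}$. We have shown that $\|A^{-1/2}D_{TT}B\|_F^2=o(n)$. Since $\tr A\le Cn$,
\[
\|D_{TT}B\|_*\le\|A^{1/2}\|_F\|A^{-1/2}D_{TT}B\|_F=o(n).
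\]
By Lemma \ref{lem:spec} and interlacing, all but at most $q$ eigenvalues of $B$ exceed $c$. Moreover, $\|D\|_{op}\le\sum_j\hat\alpha_j+\mu\le Cn/K$. Thus $\|D_{TT}\|_*\le o(n)+Cqn/K=o(n)$, and Lemma \ref{lem:block} gives $\|D\|_*=o(n)$.

\paragraph{Step 4: conclusion.}
By \eqref{eq:alg} and $\|\Gamma_{\hat\alpha}^{-1}D\|_{op}\le1+\mu$,
\[
\|R_{\hat\alpha}-R^\mu\|_F^2\le C\|D\Omega_{\hat\alpha}\|_F^2\le C\tr(D\Gamma_{\hat\alpha}^{-1}D)\le C\|D\|_*=o(n).
\]
Together with \eqref{eq:signal} and Lemma \ref{lem:noise}(3) and (4), this proves $\|R_{\hat\alpha}(\te+\hat y)\|_n^2=\mathcal R_J(\mu)+o(1)$. Summing over the folds gives the first claim. Finally, $\partial_\mu h_\mu(w)=2(1+\mu w)^{-3}\ge2(1+\mu)^{-3}$ for $w\in[0,1]$, so \eqref{eq:slope} follows from Lemma \ref{lem:spec}. \qed

\subsection{Proof of Theorem \ref{thm:fail}}\label{app:fail}
Write $N(f)=\sum_j\|\mathbf f_j\|_n$. Let $z$ be $W\mathbf e$ or one of the vectors $Q_{\cdot J}\te_J$. By \eqref{eq:gauss}, with high probability $\max_j\|\Pi_jz\|_n\le C\sqrt{K/n}$ and $\langle z,\mathbf m\rangle_n=o(1)$.

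Consider an additive spline function $f$ with $\|(Q\mathbf f)_T\|_n\le C$ for some fold. Lemmas \ref{lem:design}(2) and \ref{lem:transfer} give $\|(Q\one)_T\|_n\ge c$, so the intercept of $f$ is at most $C(1+N(f))$ in absolute value. Since $\one\in\mathbf S_j$, we obtain
\begin{equation}\label{eq:dual}
|\langle z,\mathbf f-\mathbf m\rangle_n|\le C\sqrt{K/n}\,N(f)+o(1).
\end{equation}
Comparing the objective with its value at zero shows that every $\hat f_\lambda^T$ meets the condition above and has $N(\hat f_\lambda^T)\le C/\lambda$. Expanding the square in $\CV$ then gives, uniformly in $\ell>0$,
\begin{equation}\label{eq:large}
\CV\big(\ell\sqrt{K/n}\big)\ge\|\te\|_n^2-C/\ell-o(1)=\sum_J\mathcal R_J(0)-C/\ell-o(1).
\end{equation}

\paragraph{The selected penalty.}
Fix $\varepsilon>0$ and put $\mu_1=4\sigma^2/(t\varepsilon)^2$. Then $\mu_J(\ell)\le\mu_1$ for $\ell\ge\varepsilon$. By \eqref{eq:slope}, there is a constant $c_1>0$ such that
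\[
\sum_J\mathcal R_J(\mu_1+1)\le\sum_J\mathcal R_J(\mu_1)-2c_1
\]
with high probability. Choose $\ell_2>\varepsilon$ with $C/\ell_2<c_1$. Theorem \ref{thm:curve} on $[\varepsilon,\ell_2]$ and \eqref{eq:large} beyond $\ell_2$ give
\[
\inf_{\ell\ge\varepsilon}\CV\big(\ell\sqrt{K/n}\big)\ge\sum_J\mathcal R_J(\mu_1)-c_1-o_P(1).
\]
By Lemma \ref{lem:spec}, $\phi_J(\mu_1+1)$ is bounded away from zero. So there is a fixed $\ell_0>0$ with $\mu_J(\ell)\ge\mu_1+1$ for all $\ell\le2\ell_0$. For large $n$, the grid $\Lambda_0$ contains a penalty with $\ell\in[\ell_0,2\ell_0]$. Its score is at most $\sum_J\mathcal R_J(\mu_1)-2c_1+o_P(1)$. Hence $\Prob(\hat\lambda\ge\varepsilon\sqrt{K/n})\to0$. We also see that $\CV(\hat\lambda)\le\|\te\|_n^2+o_P(1)$.

\paragraph{Interpolation.}
We have $F_0(m)\le\sigma^2/m+\ell^2m/4$, so $\min F_0\le\sigma\ell$. By \eqref{eq:value}, $\min\mathcal L\le\sigma\ell+o_P(1)$ for each fixed $\ell$. The derivation of this upper bound uses only Lemmas \ref{lem:spec} and \ref{lem:design}(3), and Lemma \ref{lem:noise}(1) and (2) at a single weight vector that does not depend on $\mathbf e$. It therefore holds for $T=[n]$ and $t=1$ as well.

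The optimal value is nondecreasing in $\lambda$. Thus $\|Q(\mathbf Y-\hat{\mathbf f})\|_n=o_P(1)$, and the training residuals of the fold estimators at $\hat\lambda$ are also $o_P(1)$. In particular,
\begin{equation}\label{eq:interp}
\|Q(\hat{\mathbf f}-\mathbf m)-\te\|_n=o_P(1),\qquad\text{while }\|\te\|_n\ge c .
\end{equation}

\paragraph{The lower bounds.}
Since $\|Q\|_{op}\le1$ and $\|Q\mathbf H\psi\|_n=o(1)$, \eqref{eq:interp} gives $\|\hat{\mathbf f}-\mathbf f^0\|_n\ge c$.

If $\hat f$ has $k$ nonzero components, then $Q(\hat{\mathbf f}-\mathbf m)$ lies in one of at most $p^k$ subspaces of dimension at most $kK+2$, all determined by $\mathbf X$ and $\mathbf H$. By \eqref{eq:gauss} and a union bound over these subspaces and over $k$, the projection of $\te$ onto each has squared norm at most $C(k+1)K$. So \eqref{eq:interp} forces $k\ge cn/K$.

Next, \eqref{eq:interp} gives $\langle W\mathbf e,\hat{\mathbf f}-\mathbf m\rangle_n\ge c$, and \eqref{eq:dual} yields $N(\hat f)\ge c\sqrt{n/K}$. The components are empirically centered, so Lemma \ref{lem:design}(1) gives $\|\hat{\mathbf f}_j\|_n\le2\sd(\hat f_j)$. As $\sum_j\sd(f_j^0)\le C$, we obtain $\sum_j\sd(\hat f_j-f_j^0)\ge c\sqrt{n/K}$. This proves the first bound in \eqref{eq:lower}. The second follows from the Cauchy--Schwarz inequality and $p\le Cn$, and the third from \eqref{eq:var} below.

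For the average $\bar f$ of the fold estimators, split each $\langle\te,Q(\hat{\mathbf f}^T_{\hat\lambda}-\mathbf m)\rangle_n$ into its parts on $T$ and on $J$. The part on $T$ is $\|\te_T\|_n^2+o_P(1)$. The parts on $J$ sum to at least $(\|\te\|_n^2-\CV(\hat\lambda))/2\ge-o_P(1)$. Hence $\langle W\mathbf e,\bar{\mathbf f}-\mathbf m\rangle_n\ge c$. Training and validation residuals are both bounded, so $\|Q\bar{\mathbf f}\|_n\le C$ and \eqref{eq:dual} applies. The rest of the argument is unchanged. \qed

\section{Proofs of Lemmas \ref{lem:spec} and \ref{lem:design}}\label{app:design}
We use two properties of the Gaussian design. First, $O\mathbf X$ has the law of $\mathbf X$ for every orthogonal $O$, and its trim transformation is $OQO^\top$. The same invariance holds conditionally on the column $\mathbf X_j$ if $O\mathbf X_j=\mathbf X_j$, since the remaining columns are multiples of $\mathbf X_j$ plus an independent Gaussian matrix with i.i.d.\ centered rows. A function on $SO(m)$ that is $1$-Lipschitz in Frobenius norm deviates from its Haar mean by more than $x$ with probability at most $2e^{-cmx^2}$, and the same holds on the unit sphere in $\mathbb R^m$ \cite[Chapter 5]{Ver}.

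Second, $\Sigma_E\succeq\eta^2\diag(\Var X_1,\dots,\Var X_p)$ for a fixed $\eta\in(0,1)$. We may therefore write $X_j=X_j'+\eta\sd(X_j)\xi_j$, where the $\xi_j$ are independent standard normal variables, independent of $\mathcal G=\sigma(H,X')$. The covariates are independent given $\mathcal G$. By the Hermite expansion, the map $v(X_j)\mapsto\E[v(X_j)\mid\mathcal G]$ has singular values $(1-\eta^2)^{k/2}$, $k\ge0$. As in \cite{GZ}, this gives a lower bound for additive functions:
\begin{equation}\label{eq:var}
\Var\Big(\sum_jv_j(X_j)\Big)\ge\sum_j\E\Var(v_j(X_j)\mid\mathcal G)\ge\eta^2\sum_j\Var v_j(X_j).
\end{equation}

\subsection{Proof of Lemma \ref{lem:spec}}
The matrix $\mathbf X$ differs from $\mathbf E$ by a matrix of rank at most $q$. By \cite{SB,SC}, the spectral distribution of $\mathbf X\mathbf X^\top/n$ therefore converges to a compactly supported law that has mass $\min(1,\gamma)$ on $(0,\infty)$ and no atoms there. Hence, with high probability, $c\le\tau\le C$ and at least $cn$ of these eigenvalues exceed $(1+c)\tau$. So at least $cn$ of the $w_l$ are below $1/(1+c)$, while at least $(1-\rho)n$ equal one. This gives $\kappa_n\ge c$.

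With high probability $\|\mathbf E\|_{op}\le C\sqrt n$, and then
\[
W^{-1}\preceq I+\mathbf X\mathbf X^\top/(n\tau)\preceq C(I+\mathbf H\Psi\Psi^\top\mathbf H^\top/n).
\]
Inverting gives $W\succeq c(I-P_{\mathbf H})$. For $q\ge1$, put $g=\Psi^\top(\Psi\Psi^\top)^{-1}\psi$. Then $\mathbf H\psi=(\mathbf X-\mathbf E)g$ and $\|g\|_2\le C/\sqrt p$. Since $\|Q\mathbf X\|_{op}=\sqrt{n\tau}$, we get $\|Q\mathbf H\psi\|_2\le C$.

Given its spectrum, $W$ is invariant under orthogonal conjugation. Each off-diagonal entry then has second moment $n\kappa_n/((n-1)(n+2))$. The last claim follows because $\|W_{JT}\|_F$ is a $2$-Lipschitz function of the conjugating rotation. \qed

\subsection{Proof of Lemma \ref{lem:design}}
Let $b:[0,1]\to\mathbb R^K$ be an $L_2$-orthonormal basis of $\mathcal S$. Stability of the B-spline basis \cite{dB} gives $\|b(u)\|_2^2\le CK$. Let $\mathbf B_j$ have rows $b(F_j(x_{ij}))^\top$.

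\paragraph{Assertion (1).}
The matrix Bernstein inequality gives $\max_j\|\mathbf B_j^\top\mathbf B_j/n-I\|_{op}\le C\sqrt{K\log n/n}$ with high probability. Both claims follow.

\paragraph{Assertion (2).}
Condition on $\mathbf X_j$ and put $x=\mathbf X_j/\|\mathbf X_j\|_2$. Write the $i$th coordinate vector as $x_ix+u$ with $u\perp x$, and decompose $Qu=a_1u+a_2x+\zeta$ with $\zeta\perp u,x$. Then $|a_1|\le1$ and $a_2=u^\top Qx$.

By invariance, $\zeta$ has a uniformly distributed direction in $\{u,x\}^\perp$, and the part of $Qx$ orthogonal to $x$ has a uniformly distributed direction in $x^\perp$. Both have length at most one. Thus, with probability $1-O(n^{-4})$, we have $|a_2|\le C\sqrt{\log n/n}$ and $\|\Pi_j\zeta\|_2\le C\sqrt{K/n}$. Unconditionally, $|x_i|\le C\sqrt{\log n/n}$ with the same probability. Hence
\[
(Q\Pi_jQ)_{ii}^{1/2}\le2|x_i|+(\Pi_j)_{ii}^{1/2}+|a_2|+\|\Pi_j\zeta\|_2\le C\sqrt{K/n},
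\]
and a union bound applies. Likewise, $Q\one=a\one+\zeta'$, where $|a|\le1$ and $\zeta'$ has length at most $\sqrt n$ and a uniform direction in $\one^\perp$. This bounds $\|Q\one\|_\infty$. Invariance also gives $\|Q\one\|_n^2=\tr W/n+o_P(1)$, and $\tr W/n\ge1-\rho$.

\paragraph{Assertion (3).}
Let $\mathbf B=(\mathbf B_1,\dots,\mathbf B_p)$. By (1), it suffices to show $\|\mathbf B\mathbf B^\top-pKI\|_*=o_P(npK)$. Write $\mathbf B=\mathbf A+\mathbf N$, where each row of $\mathbf A$ is the conditional mean of that row of $\mathbf B$ given its copy of $\mathcal G$. Summing the squared singular values above gives $\E\|\mathbf A\|_F^2\le np/\eta^2$. Therefore
\[
\|\mathbf B\mathbf B^\top-\mathbf N\mathbf N^\top\|_*\le\|\mathbf A\|_F(\|\mathbf B\|_F+\|\mathbf N\|_F)=O_P(np\sqrt K),
\]
and the same bound holds for the difference of the diagonal parts.

The rows of $\mathbf N$ are independent and centered, with a block diagonal covariance bounded by $I_{pK}$. Each off-diagonal entry of $\mathbf N\mathbf N^\top$ thus has second moment at most $pK$. The off-diagonal part has nuclear norm $O_P(n^{3/2}\sqrt{pK})=o_P(npK)$.

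For the diagonal, it remains to show $\E|p^{-1}\sum_jk_K(F_j(X_j))-1|\to0$, where $k_K=\|b\|_2^2/K$. For an interval $Z\subset[0,1]$, the integral $\int_Z\|b\|_2^2$ is at least the dimension of the space of splines supported in $Z$, which is at least $K|Z|-C$. The same applies to the complement, and $\int_0^1k_K=1$. So $\int_Zk_K\to|Z|$. As $k_K$ is bounded, $\int k_Kg\to\int g$ for every integrable $g$.

Given $\mathcal G$, the variable $F_j(X_j)$ has a density determined by $X_j'/\sd(X_j)\sim\mathcal N(0,1-\eta^2)$, in a way that does not depend on $j$ or $n$. By dominated convergence, $\E[k_K(F_j(X_j))\mid\mathcal G]\to1$ in $L_1$, uniformly in $j$. The conditional variance of the average over $j$ is $O(1/p)$, which completes the argument.

\paragraph{Assertion (4).}
Fix $j$ and $\mu$, and let $x$ be as in (2). Let $P$ be the coordinate projection onto $T$, and let $\Xi=\Pi_j/K-I/n$. On the event in (1), $\tr\Xi=0$ and $\|\Xi\|_F\le1$. Regard $M_\mu$ as a function $M(Q)$. On $\{0\preceq Q\preceq I\}$, it has operator norm at most one and is $C$-Lipschitz in Frobenius norm, being a product of bounded factors and resolvents.

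Given $\mathbf X$ and the folds, draw $O$ uniformly among the rotations that fix $x$. Replacing $Q$ by $OQO^\top$ does not change its joint law with $\mathbf X_j$ and the folds. With probability $1-O(n^{-4})$, the quantity $\tr(\Xi M(OQO^\top))$ is within $C\sqrt{\log n/n}$ of $\tr(\Xi\bar M)$, where $\bar M=\E_OM(OQO^\top)$.

The symmetric matrix $\bar M$ commutes with all rotations of the range of $P$ that fix $Px$, and with all rotations of the range of $I-P$ that fix $(I-P)x$. Hence $\bar M=a_1P+a_2(I-P)+Z$, where $|a_1|,|a_2|\le1$ and $Z$ has rank at most two and bounded norm. It follows that
\[
\tr(\Xi\bar M)=(a_1-a_2)\Big(\frac1K\sum_{i\in T}(\Pi_j)_{ii}-t\Big)+O(1/K).
\]
By (1) and Hoeffding's inequality for sampling without replacement, the term in large parentheses is $O(\sqrt{\log n/n})$ for all $j$, with high probability. Take a union bound over $j$ and a grid of $n$ values of $\mu$. The result extends to all $\mu$, since $\|\Xi\|_*\le2$ and $M_\mu$ is Lipschitz in $\mu$ in operator norm. \qed

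\section{Proof of Theorem \ref{thm:repair}}\label{app:repair}
Lemma \ref{lem:spec} applies to the $n/V$ observations of each fold. Put $\Delta_{J,k}=Q_{[J]}(\mathbf m-\check{\mathbf f}_k^T)_J$, which is independent of $\mathbf e_J$. Up to a term that does not depend on $k$, the criterion in \eqref{eq:repair} is
\[
\sum_J\|\Delta_{J,k}\|_2^2+2\sum_J\mathbf e_J^\top Q_{[J]}\Delta_{J,k}.
\]
By Gaussian tail bounds, $|\mathbf e_J^\top Q_{[J]}\Delta_{J,k}|\le O_P(\sqrt{\log(2|\mathcal K|)})\|\Delta_{J,k}\|_2$ uniformly in $J$ and $k$. Comparing $\hat k$ with $k_0$, and using Markov's inequality and $\|Q_{[J]}\mathbf H_J\psi\|_2\le C$, gives
\begin{equation}\label{eq:oracle}
\sum_J\|\Delta_{J,\hat k}\|_2^2\le3\sum_J\|\Delta_{J,k_0}\|_2^2+O_P(\log(2|\mathcal K|))=O_P\big(nr_n^2+\log(2|\mathcal K|)\big).
\end{equation}

It remains to bound $\mathcal D$ by the validation error. Fix $J$ and $k$, and condition on the observations in $T$. Write $u=f^0-\check f_k^T$ and $\mathcal D=\mathcal D(\check f_k^T)$, and let $P$ project onto the column space of $\mathbf H_J$. By Lemma \ref{lem:spec}, $\|\Delta_{J,k}\|_2^2\ge c\|(I-P)\mathbf u_J\|_2^2$.

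Let $K$ be the spline dimension of this candidate. Each component $u_j$ is a spline if $j\notin\mathcal A$, and is uniformly within $CK^{-2}$ of a spline otherwise. Therefore
\[
B^2:=\sum_j\|u_j-\E u_j\|_\infty^2\le C(K\mathcal D+1).
\]
Let $\mathbf u_J'$ be obtained by redrawing the variables $\xi_j$ of Appendix \ref{app:design} for the observations in $J$, and put $\zeta=\mathbf u_J-\mathbf u_J'$. Its coordinates are i.i.d. Given the copies of $\mathcal G$, they are independent, and each is a sum of independent centered terms bounded by $2\|u_j-\E u_j\|_\infty$. Together with \eqref{eq:var}, this gives
\[
2\eta^2\mathcal D\le\E\zeta_i^2\le2\mathcal D,\qquad\E\zeta_i^4\le CB^2\mathcal D,\qquad\E\|P\zeta\|_2^2\le CqB^2 .
\]
Conditional independence of the two copies and Jensen's inequality, followed by the inequalities of Chebyshev and Markov, yield
\[
\Prob\Big(\|(I-P)\mathbf u_J\|_2^2\le\tfrac18|J|\eta^2\mathcal D\Big)^2
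\le\Prob\Big(\|(I-P)\zeta\|_2^2\le\tfrac12|J|\eta^2\mathcal D\Big)\le C\Big(\frac Kn+\frac1{n\mathcal D}\Big).
\]
Fix $A>0$ and take a union bound over $J$ and $k$. Outside an event of probability $CA^{-1/2}+o(1)$, every candidate satisfies
\[
\mathcal D(\check f_k^T)\le\max\big(A|\mathcal K|^2/n,\ C\|\Delta_{J,k}\|_2^2/n\big).
\]
The theorem follows from \eqref{eq:oracle} and the convexity of $\mathcal D$. \qed

\end{document}
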